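# A Short Stability Proof for Data-Driven Koopman Eigenstructure Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Deutscher's stability theorem for the data-driven Koopman control of a linear diffusion-reaction equation on an interval with Robin actuation. The error hypotheses and the decay rate are those of the original theorem. The finitely many controlled modes are corrected so that they satisfy the closed-loop boundary conditions. The rest of the state then solves the open-loop equation with a distributed forcing term, and one convolution estimate gives the result. No eigenvalue asymptotics, boundary estimates for eigenvectors or summation over modes are needed. The same decomposition yields the accompanying eigenstructure assignment and Riesz basis results under their original assumptions. A separate small-gain argument covers sufficiently small $L_2$-errors of the modes that the original hypothesis excludes.

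## I. Introduction

**Background and Motivation.** The Koopman operator describes a dynamical system through the evolution of functionals of its state. Its spectral analysis for PDEs was developed by Nakao and Mezić [11]. Deutscher [3] used it to stabilize boundary controlled parabolic systems by feeding back $n$ Koopman eigenfunctionals, which are estimated by dynamic mode decomposition (DMD). An extension to semilinear systems appears in [4]. The main guarantee of [3] is its Theorem 4: if the estimation errors satisfy explicit bounds, then the closed loop is exponentially stable in $L_2$ with an explicit rate.

The difficulty is that a boundary input excites all remaining modes, with coefficients that are not square summable. In [3] these modes are estimated one at a time. The estimates are then summed by means of a uniform bound on the input coefficients and the quadratic growth of the eigenvalues. The Riesz basis property of the closed-loop eigenfunctionals requires a second summation and Bari's theorem.

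Several other techniques deal with the same difficulty in related settings. They include input-to-state estimates based on Parseval's identity [9], input integrators combined with a Lyapunov functional [8], [14], dynamic feedback with a Sylvester equation [7], and estimates involving fractional powers of the generator (see [15] for a recent account). Closest to the present argument are Fattorini's lifting of boundary inputs [6] (see also [2]), Nambu's algebraic transformation of feedback boundary conditions [12], and the lifting of modal feedbacks through elliptic boundary value problems by Barbu [1] and Munteanu [10]. The idea of subtracting a lifted input comes from this literature.

**Contribution.** The proof of [3, Th. 4] given here rests on two observations. First, the error hypothesis of that theorem makes the data-driven controller a feedback of the *exact* first $n$ eigenfunctionals with a perturbed gain. Second, for any such feedback, two cubic polynomials give an explicit splitting $x=G\xi+w$ with

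$$\dot\xi=F\xi,\qquad \dot w=\mathcal Aw+R\xi .$$

Here $\xi\in\mathbb C^n$, $\mathcal A$ is the open-loop operator, and $w$ is orthogonal to the first $n$ modes. The coupling $R$ is bounded simply because its domain is finite-dimensional. This replaces the whole summation argument, and it needs no auxiliary boundary value problem, controller state or Lyapunov functional for the PDE. The only facts about the plant that enter are the existence of an orthonormal eigenbasis with ordered eigenvalues and integration by parts.

The splitting also proves well-posedness and gives the design results [3, Th. 1, Th. 2, Lem. 1]. The first observation shows that [3, Th. 4] only allows estimated modes in the span of the first $n$ true modes. An additional theorem removes this restriction under a small-gain condition, at the price of a slower guaranteed decay. The results of [3] on the DMD algorithm itself are neither used nor reproved.

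**Organization.** Section II introduces the system. Section III derives the splitting and applies it to the state feedback design. The data-driven closed loop is treated in Section IV, and Section V contains an example. The proof of the main result, Theorem 3, uses only Section II, Lemma 1 and Theorem 1.

## II. Problem Formulation

**Parabolic System.** Let $\rho>0$, $q_0,q_1\in\mathbb R$, and let $a\in C[0,1]$ be real-valued. For $h\in H^2(0,1)$ set

$$\mathcal Lh=\rho h''+ah,\qquad \mathcal Bh=\operatorname{col}\big(h'(0)-q_0h(0),\;h'(1)-q_1h(1)\big).$$

The plant is

$$\dot x(t)=\mathcal Lx(t),\qquad \mathcal Bx(t)=u(t) \tag{1}$$

in the complex space $X=L_2(0,1)$, whose inner product is linear in the first argument. Vectors carry the Euclidean norm, and linear maps carry the induced norm.

A row $G=[g_1\ \dots\ g_m]$ of functions in $X$ is identified with the map $\xi\mapsto\sum_jg_j\xi_j$ from $\mathbb C^m$ to $X$. Every such map is bounded. Operators and functionals act on rows entry by entry.

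**Koopman Eigenfunctionals.** Let $\mathcal A$ be the restriction of $\mathcal L$ to $D(\mathcal A)=\ker\mathcal B$. By the regular Sturm–Liouville theorem [17, Ch. 5], $X$ has an orthonormal basis of real eigenvectors $\phi_i$ of $\mathcal A$, with eigenvalues $\lambda_1>\lambda_2>\dots$ tending to $-\infty$. The functionals $\varphi_i[x]=\langle x,\phi_i\rangle$ and the $C_0$-semigroup $\mathcal T(t)$ of $\mathcal A$ satisfy $\varphi_i[\mathcal T(t)x]=\mathrm e^{\lambda_it}\varphi_i[x]$.

In general, a bounded linear functional $g\ne0$ is a *Koopman eigenfunctional* of a system, with *Koopman eigenvalue* $\lambda$, if $g[x(t)]=\mathrm e^{\lambda t}g[x(0)]$ along all of its solutions. Thus the $\varphi_i$ are open-loop eigenfunctionals.

Fix $n\ge1$ and define

$$\underline\varphi_n=\operatorname{col}(\varphi_1,\dots,\varphi_n),\qquad \Phi=[\phi_1\ \dots\ \phi_n],\qquad Qh=h-\Phi\underline\varphi_n[h].$$

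Then $Q$ is the orthogonal projection onto $X_\infty=\ker\underline\varphi_n$. This subspace is invariant under $\mathcal T(t)$, and

$$\|\mathcal T(t)h\|\le \mathrm e^{\lambda_{n+1}t}\|h\|,\qquad h\in X_\infty,\ t\ge0. \tag{2}$$

**Modal Representation.** For $h\in H^2(0,1)$, integration by parts gives $\langle\mathcal Lh,\phi_i\rangle-\langle h,\mathcal L\phi_i\rangle=\rho\,[h'\phi_i-h\phi_i']_0^1$. Since $\mathcal B\phi_i=0$, this reads

$$\varphi_i[\mathcal Lh]=\lambda_i\varphi_i[h]+b_i^\top\mathcal Bh,\qquad b_i=\rho\operatorname{col}(-\phi_i(0),\phi_i(1)). \tag{3}$$

Every classical solution of (1) therefore satisfies

$$\mathrm d_t\varphi_i[x(t)]=\lambda_i\varphi_i[x(t)]+b_i^\top u(t),\qquad i\in\mathbb N. \tag{4}$$

To admit all initial states in $X$, a *solution* means a continuous function $x:[0,\infty)\to X$ satisfying (4). This is the modal system for which [3, Th. 4] is stated. Write $\Lambda_n=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $B_n=\operatorname{col}(b_1^\top,\dots,b_n^\top)$.

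**Control Problem.** The task is to determine the decay rate and the Koopman eigenstructure produced by the feedback

$$u(t)=-K\underline\varphi_n[x(t)],\qquad K\in\mathbb C^{2\times n}, \tag{5}$$

and to verify stability when only estimates of $\Lambda_n$, $B_n$ and $\underline\varphi_n$ are available.

## III. State Feedback Design

The row of polynomials $Y(z)=[\,z(1-z)^2\quad z^2(z-1)\,]$ satisfies $\mathcal BY=I$. Any other row in $H^2(0,1)$ with this property would serve as well. Define

$$F=\Lambda_n-B_nK,\qquad G=\Phi-QYK,\qquad R=\mathcal LG-GF. \tag{6}$$

The entries of $G$ are the first $n$ modes, corrected to meet the closed-loop boundary conditions. The next lemma describes the closed loop in terms of them.

**Lemma 1 (Cascade form).** *The entries of $R$ lie in $X_\infty$. For every $x(0)\in X$ the closed loop (4), (5) has exactly one solution. It is $x=G\xi+w$, where $\xi(t)=\mathrm e^{Ft}\underline\varphi_n[x(0)]$, $w(0)=x(0)-G\xi(0)\in X_\infty$ and*

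$$w(t)=\mathcal T(t)w(0)+\int_0^t\mathcal T(t-\tau)R\xi(\tau)\,\mathrm d\tau. \tag{7}$$

*Proof.* From $\mathcal B\Phi=0$ one has $\mathcal BQY=\mathcal BY=I$. Hence $\underline\varphi_n[G]=I$ and $\mathcal BG=-K$. Applying (3) to $G$ gives

$$\varphi_i[R]=\varphi_i[G](\lambda_iI-F)-b_i^\top K,\qquad i\in\mathbb N. \tag{8}$$

For $i\le n$ the right-hand side is the $i$th row of $\Lambda_n-F-B_nK=0$. This proves the first claim.

Put $\xi=\underline\varphi_n[x]$ and $w=x-G\xi$, so that $w$ takes values in $X_\infty$. The first $n$ equations of (4), (5) are $\dot\xi=F\xi$. Given these, (8) turns the remaining equations into

$$\mathrm d_t\varphi_i[w]=\lambda_i\varphi_i[w]+\varphi_i[R]\xi,\qquad i>n.$$

By scalar variation of constants, they hold if and only if both sides of (7) have the same coefficient $\varphi_i$ for every $i>n$. The right-hand side of (7) is a continuous function with values in $X_\infty$, so existence and uniqueness follow. ∎

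*Remark 1.* If $x(0)\in H^2(0,1)$ satisfies the closed-loop boundary conditions, then $w(0)\in D(\mathcal A)$. For an initial value in the domain of the generator and a $C^1$ forcing term, the variation of constants formula gives a classical solution [13, Sec. 4.2]. Thus $\dot w=\mathcal Aw+R\xi$, and $x=G\xi+w$ solves (1), (5) classically. ◁

Stability is now a question about the matrix $F$.

**Theorem 1 (Closed-loop decay).** *Let $\alpha>\lambda_{n+1}$ and assume that $\|\mathrm e^{Ft}\|\le\kappa\mathrm e^{\alpha t}$ for $t\ge0$. Then every solution of (4), (5) satisfies*

$$\|x(t)\|\le M\mathrm e^{\alpha t}\|x(0)\|,\qquad M=1+(1+\kappa)\|G\|+\frac{\kappa\|R\|}{\alpha-\lambda_{n+1}}. \tag{9}$$

*Proof.* One has $\|\xi(t)\|\le\kappa\mathrm e^{\alpha t}\|x(0)\|$ and $\|w(0)\|\le(1+\|G\|)\|x(0)\|$. Apply (2) to both terms of (7), and use

$$\int_0^t\mathrm e^{\lambda_{n+1}(t-\tau)}\mathrm e^{\alpha\tau}\,\mathrm d\tau\le\frac{\mathrm e^{\alpha t}}{\alpha-\lambda_{n+1}}.$$

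Then $\|x\|\le\|G\|\|\xi\|+\|w\|$ gives (9). ∎

A suitable $\kappa$ exists whenever $\alpha$ exceeds the real parts of all eigenvalues of $F$. Hence Theorem 1 contains [3, Th. 1].

The remainder of this section recovers [3, Th. 2 and Lem. 1]. The gain formula is the classical one of parametric design [16], [5].

**Theorem 2 (Parametric eigenstructure assignment).** *Let $\tilde\lambda_1,\dots,\tilde\lambda_n\in\mathbb C\setminus\{\lambda_i: i\in\mathbb N\}$ and $p_1,\dots,p_n\in\mathbb C^2$ be such that the vectors $\tilde v_i=(\Lambda_n-\tilde\lambda_iI)^{-1}B_np_i$ are linearly independent. Set $P=[p_1\ \dots\ p_n]$, $\tilde V=[\tilde v_1\ \dots\ \tilde v_n]$, $\tilde\Lambda_n=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_n)$, and $\tilde\lambda_i=\lambda_i$ for $i>n$.*

*Then the gain $K=P\tilde V^{-1}$ satisfies $K\tilde v_i=p_i$. The closed loop has the Koopman eigenvalues $\tilde\lambda_i$, $i\in\mathbb N$, with the eigenfunctionals*

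$$\tilde\varphi_i=\begin{cases}e_i^\top\tilde V^{-1}\underline\varphi_n,& i\le n,\\[2pt] \varphi_i+r_i^\top\underline\varphi_n,& i>n,\end{cases}\qquad r_i^\top=b_i^\top P(\tilde\Lambda_n-\lambda_iI)^{-1}\tilde V^{-1}, \tag{10}$$

*where $e_i$ is the $i$th unit vector.*

*Proof.* Since $K\tilde V=P$, one has $F\tilde v_i=\Lambda_n\tilde v_i-B_np_i=\tilde\lambda_i\tilde v_i$. Thus $\tilde V^{-1}F=\tilde\Lambda_n\tilde V^{-1}$, and $\dot\xi=F\xi$ proves the claim for $i\le n$.

For $i>n$ the same identity gives $r_i^\top(F-\lambda_iI)=b_i^\top K$. Therefore

$$\mathrm d_t\tilde\varphi_i[x]=\lambda_i\varphi_i[x]-b_i^\top K\xi+r_i^\top F\xi=\lambda_i\tilde\varphi_i[x].\qquad∎$$

If the pairs $(\tilde\lambda_i,p_i)$ form a self-conjugate set, then conjugation permutes the columns of $P$ and $\tilde V$ in the same way, so $K$ is real.

**Lemma 2 (Riesz basis property).** *In the setting of Theorem 2, the functions $\tilde\psi_i$ defined by $\tilde\varphi_i[x]=\langle x,\tilde\psi_i\rangle$ form a Riesz basis for $X$. The closed loop has no Koopman eigenvalues other than the $\tilde\lambda_i$.*

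*Proof.* By (8) and $r_i^\top(F-\lambda_iI)=b_i^\top K$,

$$r_i^\top=\varphi_i[R](\lambda_iI-F)^{-1}-\varphi_i[G],\qquad i>n.$$

The inverses are uniformly bounded because $\lambda_i\to-\infty$, and Fourier coefficients are square summable. Hence the rows $r_i^\top$ define a bounded map $C:\mathbb C^n\to\ell_2$. In the orthonormal coordinates $\varphi_i[x]$, the map $\Theta x=(\tilde\varphi_i[x])_{i\in\mathbb N}$ and its inverse are

$$\begin{bmatrix}\tilde V^{-1}&0\\ C&I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\tilde V&0\\ -C\tilde V&I\end{bmatrix}.$$

So $\Theta:X\to\ell_2$ is an isomorphism. The sequence $\tilde\psi_i=\Theta^*e_i$ is therefore an isomorphic image of an orthonormal basis, that is, a Riesz basis.

By Theorem 2, the solution starting at $\Theta^{-1}e_j$ is $\mathrm e^{\tilde\lambda_jt}\Theta^{-1}e_j$. An eigenfunctional is nonzero on some $\Theta^{-1}e_j$, and its eigenvalue is then $\tilde\lambda_j$. ∎

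## IV. Stability of the Data-Driven Closed Loop

Let $\hat\Lambda_n$, $\hat B_n$ and $\hat\phi_1,\dots,\hat\phi_n\in X$ be estimates of $\Lambda_n$, $B_n$ and $\phi_1,\dots,\phi_n$, obtained by DMD or by any other method. Put

$$\hat{\underline\varphi}_n[x]=\operatorname{col}(\langle x,\hat\phi_1\rangle,\dots,\langle x,\hat\phi_n\rangle),\qquad \epsilon_\lambda=\|\Lambda_n-\hat\Lambda_n\|,\qquad \epsilon_B=\|B_n-\hat B_n\|.$$

If $\hat F=\hat\Lambda_n-\hat B_nK$ is Hurwitz, let $\Pi>0$ solve $\hat F^*\Pi+\Pi\hat F=-I$. For $c_\phi\ge0$ define

$$\begin{gathered}\gamma=2\big((\epsilon_\lambda+\epsilon_B\|K\|)\lambda_{\max}(\Pi)+c_\phi\|\Pi B_nK\|\big)-1,\\ \hat\alpha=\frac{\gamma}{2\lambda_{\max}(\Pi)},\qquad \kappa=\sqrt{\frac{\lambda_{\max}(\Pi)}{\lambda_{\min}(\Pi)}}.\end{gathered} \tag{11}$$

The following main result is [3, Th. 4], with existence and uniqueness of the solution added. The matrix Lyapunov estimate in its proof is the one used in [3].

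**Theorem 3 (Data-driven stability).** *Assume that $\hat F$ is Hurwitz, that*

$$\|\underline\varphi_n[x]-\hat{\underline\varphi}_n[x]\|\le c_\phi\|\underline\varphi_n[x]\|\qquad\text{for all }x\in X, \tag{12}$$

*and that $\lambda_i<\hat\alpha<0$ for $i>n$. Then (4) with $u=-K\hat{\underline\varphi}_n[x]$ has exactly one solution for each $x(0)\in X$. There is an $\hat M\ge1$, independent of $x(0)$, such that*

$$\|x(t)\|\le\hat M\mathrm e^{\hat\alpha t}\|x(0)\|,\qquad t\ge0.$$

*Proof.* Let $S=\hat{\underline\varphi}_n[\Phi]\in\mathbb C^{n\times n}$. Applied to $Qx$, inequality (12) gives $\hat{\underline\varphi}_n[Qx]=0$, so that $\hat{\underline\varphi}_n=S\underline\varphi_n$. Applied to $\Phi\xi$, it gives $\|I-S\|\le c_\phi$.

The controller is therefore (5) with the gain $KS$. Its matrix $F_S=\Lambda_n-B_nKS$ satisfies

$$F_S-\hat F=(\Lambda_n-\hat\Lambda_n)-(B_n-\hat B_n)K+B_nK(I-S).$$

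Hence $2\|\Pi(F_S-\hat F)\|\le\gamma+1$. Together with $\hat\alpha<0$ this yields

$$F_S^*\Pi+\Pi F_S\le\gamma I\le2\hat\alpha\Pi .$$

So $\mathrm e^{-2\hat\alpha t}\xi^*\Pi\xi$ is nonincreasing along $\dot\xi=F_S\xi$, and

$$\|\mathrm e^{F_St}\|\le\kappa\mathrm e^{\hat\alpha t},\qquad t\ge0. \tag{13}$$

Lemma 1 and Theorem 1, applied with the gain $KS$, complete the proof. ∎

*Remark 2.* The first step shows that (12) forces every $\hat\phi_i$ into $\operatorname{span}\{\phi_1,\dots,\phi_n\}$. Numerically estimated modes need not have this property, however accurate they are. ◁

The next theorem admits such errors. Its estimate for the modes $i>n$ follows the method of Karafyllis and Krstic [9].

**Theorem 4 (General mode errors).** *Assume that $\hat F$ is Hurwitz and let $S=\hat{\underline\varphi}_n[\Phi]$. In place of (12), assume that $\|I-S\|\le c_\phi$ and $\|\hat{\underline\varphi}_n[h]\|\le d\|h\|$ for $h\in X_\infty$. Let $\max\{\hat\alpha,\lambda_{n+1}\}<\alpha<0$. Then*

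$$\Gamma=\Big(\sum_{i>n}\frac{\|b_i\|^2}{(\alpha-\lambda_i)^2}\Big)^{1/2}$$

*is finite. Suppose further that*

$$\theta=d\,\|K\|\,\Gamma\mu<1,\qquad\text{where}\quad \mu=1+\frac{\kappa\|KS\|\|B_n\|}{\alpha-\hat\alpha}. \tag{14}$$

*Then (4) with $u=-K\hat{\underline\varphi}_n[x]$ has exactly one solution for each $x(0)\in X$, and $\|x(t)\|\le M\mathrm e^{\alpha t}\|x(0)\|$ for $t\ge0$, with $M$ independent of $x(0)$.*

*Proof.* Applying (3) to $Y$ gives

$$\frac{b_i^\top}{\alpha-\lambda_i}=\varphi_i[Y]+\frac{\varphi_i[\mathcal LY-\alpha Y]}{\alpha-\lambda_i},\qquad i>n.$$

Both terms on the right are square summable, because $\alpha-\lambda_i\ge\alpha-\lambda_{n+1}>0$. Thus $\Gamma<\infty$.

Fix $x(0)$ and $t_f>0$, and write $|f|_\alpha=\sup_{0\le t\le t_f}\mathrm e^{-\alpha t}\|f(t)\|$. For a continuous $v:[0,t_f]\to\mathbb C^2$, consider (4) with $u=-KS\xi+v$ and $\xi=\underline\varphi_n[x]$. Then $\dot\xi=F_S\xi+B_nv$. The bound (13) remains valid, since it only required $\|I-S\|\le c_\phi$ and $\hat\alpha<0$. It gives

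$$|\xi|_\alpha\le\kappa\|x(0)\|+\frac{\kappa\|B_n\|}{\alpha-\hat\alpha}|v|_\alpha,\qquad |u|_\alpha\le\kappa\|KS\|\|x(0)\|+\mu|v|_\alpha. \tag{15}$$

For $i>n$, integrating (4) gives

$$\big|\varphi_i[x]\big|_\alpha\le|\varphi_i[x(0)]|+\frac{\|b_i\|}{\alpha-\lambda_i}|u|_\alpha .$$

These bounds are square summable. The modal series therefore converges uniformly on $[0,t_f]$ to the unique solution $x_v$, and

$$|Qx_v|_\alpha\le\|x(0)\|+\Gamma|u|_\alpha. \tag{16}$$

Since $\hat{\underline\varphi}_n[x]=S\xi+\hat{\underline\varphi}_n[Qx]$, the closed-loop solutions correspond exactly to the fixed points of the affine map $\mathcal Nv=-K\hat{\underline\varphi}_n[Qx_v]$. By (15) and (16),

$$|\mathcal Nv|_\alpha\le c\|x(0)\|+\theta|v|_\alpha,\qquad c=d\|K\|(1+\kappa\Gamma\|KS\|).$$

The same bound with zero initial state applies to differences, so $\mathcal N$ is a contraction. Its unique fixed point satisfies $|v|_\alpha\le c\|x(0)\|/(1-\theta)$. Inserting this in (15) and (16) bounds $|x|_\alpha\le|\xi|_\alpha+|Qx|_\alpha$ by a multiple of $\|x(0)\|$. No constant depends on $t_f$, which proves the claim. ∎

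*Remark 3.* By the Cauchy–Schwarz inequality, one can always take $c_\phi=d=(\sum_{i\le n}\|\phi_i-\hat\phi_i\|^2)^{1/2}$ in Theorem 4. Suppose that $\lambda_{n+1}<0$, and fix $K$ with $\Lambda_n-B_nK$ Hurwitz. As $\epsilon_\lambda$, $\epsilon_B$ and the $L_2$-errors of the modes tend to zero, $\Pi$ converges to a positive definite matrix and $\gamma\to-1$. Hence $\theta\to0$ for any fixed $\alpha<0$ close enough to zero. All sufficiently small errors thus preserve exponential stability. ◁

## V. Example

**System and Splitting.** Let $\rho=1$, $a\equiv1$ and $q_0=q_1=0$. Then $\lambda_1=1$, $\phi_1=1$, $\lambda_2=1-\pi^2$ and $\phi_2=\sqrt2\cos\pi z$. Take $n=1$ and $K=\operatorname{col}(0,k)$. With $z^2/2$ as the second entry of $Y$, (6) becomes

$$F=1-k,\qquad G(z)=1-k\Big(\frac{z^2}2-\frac16\Big),\qquad R(z)=-k^2\Big(\frac{z^2}2-\frac16\Big).$$

The effect of the input on all higher modes is thus described by one quadratic polynomial.

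**Decay Rate.** For exact data, $c_\phi=0$ and $1<k<\pi^2$, one finds $\Pi=1/(2(k-1))$ and $\hat\alpha=1-k$. This is the true decay rate.

For $k=\pi^2$ one has $\hat\alpha=\lambda_2$. The initial state $x(0)=G$ then gives $\varphi_2[w(t)]=\sqrt2\pi^2\,t\,\mathrm e^{\hat\alpha t}$ by (7). Hence the strict inequality $\lambda_{n+1}<\hat\alpha$ in Theorem 3 cannot be relaxed.

**Mode Errors.** Let $\hat\phi_1=1+\epsilon\cos\pi z$ with $\epsilon>0$, so that $|\phi_1-\hat\phi_1|\le\epsilon|\phi_1|$ pointwise. Condition (12) nevertheless fails at $x=\phi_2$ for every $c_\phi$. So the pointwise bound proposed in [3, Rem. 5] does not imply (12). On the other hand, $S=1$ and $d=\epsilon/\sqrt2$. For $k>1$ and $\epsilon_\lambda=\epsilon_B=0$, Theorem 4 gives exponential stability for all sufficiently small $\epsilon$.

## VI. Concluding Remarks

Once the controlled modes satisfy the closed-loop boundary conditions, the stability theorem of [3] follows from a matrix inequality and one convolution estimate. The same corrected modes give the Riesz basis property through an explicit triangular inverse. As in [3], the conditions of Theorems 3 and 4 involve the true system, and bounding the errors from finite data is a separate problem that is not addressed here.
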